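# Superlinear convergence without constraint regularity, and its optimal rate for strongly convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a nonlinear program with $m$ inequality constraints can be solved when nothing is assumed about constraint regularity or feasibility. One evaluation supplies function values, gradients and one Hessian of the Lagrangian. For strongly convex functions with bounded, Lipschitz continuous Hessians, we give an algorithm that converges globally and R-superlinearly, whether the solution is a Karush-Kuhn-Tucker point, a Fritz-John point without Lagrange multipliers, or an infeasible stationary point. One bound covers all three cases. It is independent of the dimension, the multipliers and the conditioning of the Jacobian.

A lower bound shows that this rate is optimal for deterministic methods in unrestricted dimension. For fixed convexity and smoothness constants, $m\ge\ln(1/\epsilon)$ and $\ln(1/\epsilon)/\ln m\to\infty$, the least number of evaluations that guarantees accuracy $\epsilon$ is
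$$(4+o(1))\,\frac{\ln(1/\epsilon)}{\ln\big(\ln(1/\epsilon)/\ln m\big)} .$$
The upper bound also holds locally for nonconvex problems, uniformly under small perturbations, if every Fritz-John multiplier satisfies the strong second-order sufficient condition. The cost of solving subproblems is not counted.

**Key words:** Superlinear convergence, evaluation complexity, Fritz-John points, infeasibility detection, multiplicative weights

## 1. Introduction

This paper concerns the nonlinear program
$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\ \ i=1,\dots,m,\qquad x\in X, \tag{1.1}$$
where $m\ge1$ and $X\subseteq\Re^n$ is nonempty, closed and convex. Linear constraints of any rank may be placed in $X$. The problem need not be feasible. Let
$$v(x)=\max\{0,g_1(x),\dots,g_m(x)\}.$$
A *solution* of (1.1) is a point that minimizes $f$ among the minimizers of $v$ on $X$. This is the usual notion for feasible problems, and a least-violation solution (cf. [11]) otherwise.

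Liu and Yuan [19] analyzed a null-space interior-point algorithm without regularity assumptions. Their global theory has three outcomes: a Karush-Kuhn-Tucker (KKT) point, a Fritz-John point, or an infeasible stationary point. Their rapid local convergence covers the first outcome only. It needs strict complementarity, a second-order condition and independent gradients of the active inequalities.

The three outcomes can be arbitrarily close to each other. The problem of minimizing $z+z^2/2$ subject to $z^2\le a$ has a KKT solution for $a>0$, has no Lagrange multiplier for $a=0$, and is infeasible for $a<0$. It is therefore natural to ask what speed can be guaranteed for all three at once.

Three groups of results bear on this question.

- Stabilized SQP and related methods converge rapidly to degenerate KKT points; see Hager [13], Wright [25], Izmailov and Solodov [16], and Wu, Wang and Hu [26].
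- Byrd, Curtis and Nocedal [9], Burke, Curtis and Wang [8], and Dai, Liu and Sun [10] obtain rapid convergence to suitably regular infeasible stationary points.
- Some bounds need no constraint qualification. Examples are the linear rate for strongly convex functions in Nesterov [22, Section 2.3] and the polynomial bounds for Fritz-John points of Hinder and Ye [14].

In the first two groups, the neighborhood of rapid convergence depends on the conditioning of the particular problem. In the third, the rates are not superlinear. Another approach, taken by Anitescu [1] and by Doikov and Nesterov [12], uses the Hessian of every constraint separately. SQP and primal-dual interior-point methods normally have only their weighted sum.

We use the information of the latter methods. Put $c=(c_0,\dots,c_m)=(f,g_1,\dots,g_m)$ and $L(x,\lambda)=\lambda^Tc(x)$. An **evaluation** at $x$ returns $c(x)$ and $\nabla c(x)$. The method then chooses any $\lambda\in\Re^{m+1}$ and receives $\nabla^2_{xx}L(x,\lambda)$. Other computations are not counted.

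For strongly convex functions with bounded, Lipschitz continuous Hessians, and for $\ln m\ll k\ll m$, we prove that the best error a deterministic method can guarantee in all dimensions after $k$ evaluations is
$$\Big(\frac{\ln m}{k}\Big)^{(1/4+o(1))\,k}. \tag{1.2}$$
One algorithm attains this bound for all three outcomes. The lower bound holds for each outcome separately, even for quadratic functions. It applies, in particular, to deterministic implementations of the algorithm in [19].

Thus regularity is not needed for a uniform superlinear rate. On the other hand, a uniform quadratic rate cannot begin before a number of evaluations proportional to $m$. To our knowledge, the best earlier rate that is uniform over this class and independent of $n$ and $m$ was linear, and neither bound in (1.2) was known.

Several ingredients come from earlier work. The safeguarding step is the moving balls step of Auslender, Shefi and Teboulle [5], adapted to infeasible problems. The multiplier update is that of the exponential multiplier method [24], and its analysis is the relative entropy argument for multiplicative weights [4]. Rates of the form $k^{-ck}$ are known for unconstrained quasi-Newton methods [23], where Jiang, Jin and Mokhtari [17] derive them by online learning. The lower bound uses a resisting oracle [21, 3] and the vertex argument of Beck and Fiala [6]. Arjevani and Shamir [2] proved a lower bound in a similar spirit for finite sums.

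Section 2 studies the two steps from which the algorithm of Section 3 is built. Its convergence is proved in Section 4 and its optimality in Section 5. Section 6 treats nonconvex problems, and Section 7 concludes.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\Delta$ is the unit simplex in $\Re^{m+1}$. Superscripts index sequences of vectors, and vector inequalities are componentwise. The lexicographic order on pairs is written $\le_{\rm lex}$. For scalars $s,t$ we put $b(s,t)=(t,s,\dots,s)\in\Re^{m+1}$.

## 2. The first-order step and the second-order step

**2.1. Multipliers.** We call $\lambda\in\Delta$ a *multiplier* of $x\in X$ if
$$\nabla_xL(x,\lambda)^T(y-x)\ge0\ \ \forall y\in X,\qquad \lambda_0v(x)=0,\qquad \lambda_i\,(v(x)-g_i(x))=0\ \ (i\ge1). \tag{2.1}$$
In that case
$$L(x,\lambda)=\lambda_0f(x)+(1-\lambda_0)v(x). \tag{2.2}$$

Every solution $x^*$ of a continuously differentiable problem has a multiplier. Indeed, $x^*$ minimizes $\max\{f-f(x^*),g_1,\dots,g_m\}$ on $X$ if $v(x^*)=0$, and minimizes $\max_ig_i$ on $X$ otherwise. Then (2.1) is the first-order condition for this minimax problem.

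A point with a multiplier is an *infeasible stationary point* if $v>0$. It is a *KKT point* if some multiplier has $\lambda_0>0$. In the remaining case it is a *singular Fritz-John point*.

**Lemma 2.1** *Let $\lambda^*$ be a multiplier of $x^*$, and let $L(\cdot,\lambda^*)$ be $\gamma$-strongly convex on $X$. If $s\ge0$ and $(s,t)\le_{\rm lex}(v(x^*),f(x^*))$, then*
$$\lambda^{*T}\big(c(y)-b(s,t)\big)\ge(\gamma/2)\|y-x^*\|^2\qquad\forall y\in X. \tag{2.3}$$
*In particular, $x^*$ is the unique solution of (1.1).*

*Proof.* We have $s\le v(x^*)$. If $\lambda_0^*>0$, then $v(x^*)=0=s$, and so $t\le f(x^*)$. Hence $\lambda^{*T}b(s,t)\le L(x^*,\lambda^*)$ by (2.2). Strong convexity and (2.1) now give (2.3).

If $(v(y),f(y))\le_{\rm lex}(v(x^*),f(x^*))$, take $(s,t)=(v(y),f(y))$. The left side of (2.3) is then nonpositive, so $y=x^*$. □

**2.2. The first-order step.** Given $\Gamma>0$ and $x\in X$, define
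$$\bar c_i(y)=c_i(x)+\nabla c_i(x)^T(y-x)+(\Gamma/2)\|y-x\|^2,\qquad i=0,\dots,m. \tag{2.4}$$
These functions are strongly convex. Problem (1.1) with $\bar c$ in place of $c$ therefore has a unique solution, which we denote by $p(x)$. Multipliers of $p(x)$ always refer to this model problem.

**Assumption 2.2** *There are constants $0<\gamma\le\Gamma$ and $M\ge0$ with the following properties.*

*(1) Each $c_i$ is twice continuously differentiable. On $X$, its Hessian is $M$-Lipschitz and has norm at most $\Gamma$.*

*(2) Problem (1.1) has a solution $x^*$.*

*(3) For every $x\in X$, the point $p(x)$ has a multiplier $\lambda$ such that $L(\cdot,\lambda)$ is $\gamma$-strongly convex on $X$.*

Items (2) and (3) hold whenever all $c_i$ are $\gamma$-strongly convex on $X$. Section 6 verifies them for nonconvex problems under a second-order condition. Put
$$\kappa=\Gamma/\gamma,\qquad \omega=1-1/(2\kappa).$$

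**Lemma 2.3** *Suppose that $\|\nabla^2c_i\|\le\Gamma$ on $X$ for all $i$, and that $x^*$ is a solution. If the property in Assumption 2.2(3) holds at a point $x\in X$, then*
$$\|p(x)-x^*\|\le\omega\|x-x^*\|, \tag{2.5}$$
$$\|x-x^*\|\le2\kappa\|p(x)-x\|\le4\kappa\|x-x^*\|. \tag{2.6}$$

*Proof.* Write $p=p(x)$, and let $\bar v$ and $\bar L$ be the violation and the Lagrangian of the model. Since $\bar c\ge c$ on $X$,
$$(v(x^*),f(x^*))\le_{\rm lex}(v(p),f(p))\le_{\rm lex}(\bar v(p),\bar c_0(p)).$$
Thus $v(x^*)\le\bar v(p)$. If $\lambda_0>0$, then $\bar v(p)=0=v(x^*)$, and so $f(x^*)\le\bar c_0(p)$. Applying (2.2) to the model gives $L(x^*,\lambda)\le\bar L(p,\lambda)$.

The function $\bar L(\cdot,\lambda)$ is $\Gamma$-strongly convex and is minimized on $X$ at $p$. Using also the $\gamma$-strong convexity of $L(\cdot,\lambda)$, we obtain
$$\bar L(p,\lambda)+\frac\Gamma2\|p-x^*\|^2\le\bar L(x^*,\lambda)\le L(x^*,\lambda)+\frac{\Gamma-\gamma}2\|x-x^*\|^2.$$
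Hence $\|p-x^*\|^2\le(1-1/\kappa)\|x-x^*\|^2$, which implies (2.5). The triangle inequality gives (2.6). □

Under Assumption 2.2, (2.5) shows that $p(x^*)=x^*$. The model at $x^*$ has the same values and gradients there as $c$. So $x^*$ has a multiplier $\lambda^*$ to which Lemma 2.1 applies, and we fix one such $\lambda^*$.

**2.3. The second-order step.** Let $w\in\Delta$ have positive components. For $\sigma>0$ and $z\in\Re^{m+1}$, define
$$S_\sigma(z)=\sigma\ln\sum_{i=0}^mw_i\exp(z_i/\sigma).$$
This function is convex and increasing in each component. The Cauchy-Schwarz inequality gives
$$S_{2\sigma}(z+z')\le S_\sigma(z)+S_\sigma(z'). \tag{2.7}$$
If all components of $z$ lie in an interval of length $D$, then Hoeffding's lemma [15] states that
$$S_\sigma(z)\le w^Tz+D^2/(8\sigma). \tag{2.8}$$

Given $x\in X$, we model every function with the same matrix $H=\nabla^2_{xx}L(x,w)$:
$$q_i(y)=c_i(x)+\nabla c_i(x)^T(y-x)+\tfrac12(y-x)^TH(y-x).$$
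For a radius $r>0$ and a target reduction $\eta>0$, put
$$\sigma=\frac{32\kappa^4\gamma r^2}{\eta^2},\qquad \tau=\frac{\gamma\eta^2r^2}{128\kappa^2},\qquad \bar t=f(x)+r\|\nabla f(x)\|+\frac\Gamma2r^2. \tag{2.9}$$
The second-order step solves the following problem in $(y,s,t)$:
$$\begin{aligned}\operatorname{lexmin}\ \ &(s,t)\\ \text{s.t.}\ \ &S_\sigma\big(q(y)-b(s,t)\big)\le\tau,\\ &y\in X,\quad\|y-x\|\le r,\quad s\ge0,\quad t\le\bar t.\end{aligned} \tag{2.10}$$
If $H$ is positive semidefinite, as it is for convex data, (2.10) amounts to two convex programs. Otherwise a global solution is required.

The individual models $q_i$ have errors of order $r^2$, but the $w$-average of these errors is of order $r^3$. The next lemma exploits this cancellation.

**Lemma 2.4** *Suppose that Assumption 2.2 holds, that $\|x-x^*\|\le r$, and that*
$$43\kappa^2Mr\le\gamma\eta^2. \tag{2.11}$$
*Then (2.10) has a solution $(y,s,t)$. For any such solution, $z=c(y)-b(s,t)$ satisfies*
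$$S_{2\sigma}(z)\le2\tau,\qquad \lambda^{*T}z\ge(\gamma/2)\|y-x^*\|^2. \tag{2.12}$$

*Proof.* Let $y\in X$ with $\|y-x\|\le r$, and put $\delta(y)=c(y)-q(y)$. The quadratic term of $q_i$ does not depend on $i$, so the components of $\delta(y)$ lie in an interval of length $\Gamma r^2$. Also, $w^Tq$ is the second-order Taylor polynomial of $L(\cdot,w)$, so $|w^T\delta(y)|\le Mr^3/6$. By (2.8), (2.9) and (2.11),
$$S_\sigma(\pm\delta(y))\le\frac{Mr^3}6+\frac{\Gamma^2r^4}{8\sigma}\le\frac\tau2+\frac\tau2=\tau. \tag{2.13}$$

Let $b^*=b(v(x^*),f(x^*))$. Since $c(x^*)\le b^*$,
$$S_\sigma(q(x^*)-b^*)\le S_\sigma(-\delta(x^*))\le\tau .$$
Moreover $f(x^*)\le\bar t$. Hence $(x^*,v(x^*),f(x^*))$ is feasible for (2.10).

Because $w_0>0$, the variable $t$ is bounded below on the feasible set. The part of that set with $s\le v(x^*)$ is therefore compact, and a solution exists. It satisfies $(s,t)\le_{\rm lex}(v(x^*),f(x^*))$, so Lemma 2.1 gives the second inequality in (2.12). The first follows from (2.7) and (2.13):
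$$S_{2\sigma}(z)\le S_\sigma(q(y)-b(s,t))+S_\sigma(\delta(y))\le2\tau.\qquad\square$$

## 3. The algorithm

The algorithm keeps a radius $r_k$ that bounds the error, and weights $w^k$ that serve as multipliers in the Hessian. The estimate (2.6) decides whether a second-order step has achieved its target. If it has not, the function values at the trial point are used to improve the weights.

**Algorithm 3.1**

**Step 1** Given $x^0\in X$ and the constants $\gamma,\Gamma,M$, set $w^0=(1,\dots,1)/(m+1)$ and $r_0=2\kappa\|p(x^0)-x^0\|$. Stop if $r_0=0$. Set $k:=0$ and
$$A=4096\,\kappa^6\ln(m+1),\qquad k_1=\Big\lceil\max\big\{100A,\ 4\kappa\ln(1+43\kappa^2Mr_0/\gamma)\big\}\Big\rceil.$$

**Step 2** If $k<k_1$, set $w^{k+1}=w^k$ and go to Step 6.

**Step 3** Set
$$\eta_k=\Big(\frac{\ln(k/A)}{k/A}\Big)^{1/4}.$$
Solve (2.10) with $(x,w,r,\eta)=(x^k,w^k,r_k,\eta_k)$. Denote the solution by $(y^k,s_k,t_k)$, and the parameters in (2.9) by $\sigma_k$ and $\tau_k$.

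**Step 4** (Success.) If $2\kappa\|p(y^k)-y^k\|\le\eta_kr_k$, set $x^{k+1}=y^k$, $w^{k+1}=w^k$, $r_{k+1}=\eta_kr_k$, and go to Step 7.

**Step 5** (Failure.) With $z^k=c(y^k)-b(s_k,t_k)$, set
$$w_i^{k+1}=\frac{w_i^k\exp(z_i^k/(2\sigma_k))}{\sum_jw_j^k\exp(z_j^k/(2\sigma_k))},\qquad i=0,\dots,m. \tag{3.1}$$

**Step 6** Set $x^{k+1}=p(x^k)$ and $r_{k+1}=\omega r_k$.

**Step 7** Set $k:=k+1$ and go to Step 2.

If $r_0=0$, then $x^0=x^*$ by (2.6). We exclude this case below.

One evaluation is made at $x^0$. A failure costs two further evaluations, at $y^k$ and at $x^{k+1}$. Every other iteration costs one. The algorithm never estimates a rank or an active set, and it does not need to know which outcome will occur.

## 4. The global convergence

The first lemma shows that each failure brings the weights closer to $\lambda^*$.

**Lemma 4.1** *Suppose that Assumption 2.2 holds. Then Algorithm 3.1 is well defined, and*
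$$\|x^k-x^*\|\le r_k\le\omega^kr_0\qquad\text{for all }k. \tag{4.1}$$
*The set $\mathcal F$ of iterations at which a failure occurs satisfies*
$$\sum_{k\in\mathcal F}\eta_k^4\le A. \tag{4.2}$$

*Proof.* For $k\ge k_1$, the sequence $\eta_k$ is decreasing and $\eta_k\le1/2\le\omega$.

We prove (4.1) by induction. It holds for $k=0$ by (2.6). Suppose that it holds for some $k\ge k_1$. Since $A\ge2\kappa$,
$$\eta_k^2\ge(k/A)^{-1/2}\ge e^{-k/(2A)}\ge e^{-k/(4\kappa)}.$$
Together with $r_k\le r_0e^{-k/(2\kappa)}$ and the choice of $k_1$, this gives
$$43\kappa^2Mr_k\le\gamma e^{-k/(4\kappa)}\le\gamma\eta_k^2.$$
Thus Lemma 2.4 applies, and Step 3 is well defined. After a success, (4.1) holds for $k+1$ by (2.6). After Step 6, for any $k$, it holds by (2.5). The weights remain positive.

Now consider the relative entropy
$$\Phi(w)=\sum_i\lambda_i^*\ln(\lambda_i^*/w_i),$$
with $0\ln0=0$. It is nonnegative, and $\Phi(w^0)\le\ln(m+1)$. The weights change only at failures. For $k\in\mathcal F$, (2.6) gives $\|y^k-x^*\|>\eta_kr_k/(4\kappa)$, and hence
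$$(\gamma/2)\|y^k-x^*\|^2>4\tau_k.$$
By (3.1) and (2.12),
$$\Phi(w^{k+1})-\Phi(w^k)=\frac{S_{2\sigma_k}(z^k)-\lambda^{*T}z^k}{2\sigma_k}\le-\frac{\tau_k}{\sigma_k}=-\frac{\eta_k^4}{4096\,\kappa^6}.$$
Summing over $\mathcal F$ proves (4.2). □

**Theorem 4.2** *Suppose that Assumption 2.2 holds. Then $r_0\le4\kappa\|x^0-x^*\|$. For every $K\ge2k_1$, with $T=K/A$,*
$$\|x^K-x^*\|\le r_0\Big(\frac{e^4\ln T}{T}\Big)^{(K-k_1)/4}, \tag{4.3}$$
*and $x^K$ is obtained with at most $K+1+K/\ln T$ evaluations. In particular, $x^k\to x^*$ R-superlinearly, whether $x^*$ is a KKT point, a singular Fritz-John point or an infeasible stationary point.*

*Proof.* The bound on $r_0$ is (2.6). Let $F$ be the number of failures before iteration $K$. By (4.2),
$$F\le A/\eta_K^4=K/\ln T,$$
which gives the number of evaluations.

The radius never increases, and a success multiplies it by $\eta_k$. Therefore
$$4\ln(r_0/r_K)\ge\sum_{k=k_1}^{K-1}\ln\eta_k^{-4}-F\ln\eta_K^{-4}.$$
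The last term satisfies $F\ln\eta_K^{-4}\le F\ln T\le K\le2(K-k_1)$.

In the sum, $\ln\eta_k^{-4}\ge\ln(k/A)-\ln\ln T$. The mean of $\ln k$ over $k_1\le k<K$ is at least its mean over $1\le k<K$, which is at least $\ln K-2$. Hence
$$4\ln(r_0/r_K)\ge(K-k_1)(\ln T-\ln\ln T-4).$$
Combining this with (4.1) proves (4.3). □

## 5. The lower bound and the optimal rate

Fix $\kappa>1$. Let $\mathcal P(m,\kappa)$ be the class of problems (1.1), in any dimension $n$, such that $X=\Re^n$, $\|x^*\|\le1$, and each Hessian $\nabla^2c_i$ is $1$-Lipschitz with eigenvalues in $[1,\kappa]$. A deterministic method may know $n$, $m$ and $\kappa$, and may use its previous evaluations in any way.

**Theorem 5.1** *Let $J\ge1$, $m\ge32J$ and $n\ge4J$, and put*
$$\beta=\frac{\kappa-1}{7(\kappa+1)},\qquad \zeta=\min\Big\{1,\Big(\frac{\ln(m/(16J))}{J}\Big)^{1/2}\Big\},\qquad \theta=\Big(\frac{\beta\zeta}{14}\Big)^{1/2}.$$
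*Consider any deterministic method that returns a point after at most $J-1$ evaluations, and any one of the three outcomes. There is a problem in $\mathcal P(m,\kappa)$, with $n$ variables, quadratic functions and the chosen outcome, on which the returned point is at distance at least $\theta^J$ from the solution. In the KKT case, this problem has a strictly feasible point.*

*Proof.* We construct the problem while the method runs. We may assume that exactly $J-1$ evaluations are made.

Write the variables as $(x,z)\in\Re^{n-1}\times\Re$. Let $x^k$ be the $x$-part of the $k$-th evaluation point, and let $x^J$ be that of the returned point. Let $\lambda^k\in\Re^m$ consist of the constraint multipliers in the $k$-th Hessian request.

*(i) The form of the problem.* For $j=1,\dots,J$ we shall choose three objects:

- a matrix $V_j\in\Re^{(n-1)\times3}$, such that the columns of $V_1,\dots,V_J$ are orthonormal;
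- a matrix $D_j\in[-1,1]^{m\times3}$;
- a unit vector $\alpha^j\in\Re^3$.

Define $\xi_j(x)=(V_j\alpha^j)^Tx$ for $j\ge1$, together with the constants $\xi_0=1$ and $\xi_{-1}=1/\theta$. Define maps into $\Re^m$ by
$$P_j(x)=\xi_{j-1}(x)^2D_j\alpha^j,\qquad Q_j(x)=\xi_{j-2}(x)\,D_jV_j^Tx.$$
The functions are
$$\begin{aligned}f&=\tfrac12(\|x\|^2+z^2)+z,\\ g_i&=\tfrac12(\|x\|^2+z^2)-\tfrac12\sum_{j=1}^J\theta^{2j}+\beta\sum_{j=1}^J\big(P_j(x)-Q_j(x)\big)_i-\chi z+v^*.\end{aligned} \tag{5.1}$$
We take $(\chi,v^*,\lambda_0^*)=(1,0,\frac12)$ for the KKT outcome, $(0,0,0)$ for the singular outcome, and $(0,1,0)$ for the infeasible outcome. Put $\beta'=(1-\lambda_0^*)\beta\ge\beta/2$.

The rows of $D_j$ have norm at most $\sqrt3$. The homogeneous quadratic part of $\sum_j(P_j-Q_j)_i$ is therefore at most $2\sqrt3\|x\|^2$ in absolute value. So all Hessians have eigenvalues in $[1-7\beta,1+7\beta]$. Multiplying all functions by $(\kappa+1)/2$ puts these eigenvalues in $[1,\kappa]$ and does not change the solution. We omit this factor.

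Finally, define numbers $a_j$ by $a_{J+1}=a_{J+2}=0$ and
$$a_j=\theta^2(1+2a_{j+1}-\theta^2a_{j+2}),\qquad j=J,\dots,1. \tag{5.2}$$
Since $\theta^2\le1/98$, backward induction gives $0<a_j\le2\theta^2$.

*(ii) The matrices $D_j$ and a hidden multiplier.* We maintain probability vectors $\pi^j\in\Re^m$, starting from the uniform vector $\pi^0$, such that
$$\|\pi^j\|^2\le(1+\zeta^2)^j/m\le1/(16J). \tag{5.3}$$
The second inequality holds for $j\le J$ by the choice of $\zeta$.

Given $\pi=\pi^{j-1}$, choose the three columns of $D_j$ in turn. Each is a vertex of the polytope of vectors $d\in[-1,1]^m$ satisfying
$$(\lambda^k)^Td=0\ \ (k\le j-2),\qquad \sum_i\pi_id_i=0,\qquad \sum_i\pi_i^2d_i=0,\qquad \sum_i\pi_id_id_i'=0, \tag{5.4}$$
where $d'$ runs over all previously chosen columns of $D_1,\dots,D_j$.

This polytope contains $0$ and is defined by at most $4J$ equations. A vertex therefore has at most $4J$ components different from $\pm1$. By (5.3), these components have total $\pi$-weight at most $\sqrt{4J}\,\|\pi\|\le1/2$. Consequently the matrix
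$$G_j=D_j^T\operatorname{diag}(\pi)D_j$$
is diagonal, with diagonal entries in $[\frac12,1]$.

Once $\alpha^j$ is known, put
$$\varphi=(a_j/\beta')\,D_jG_j^{-1}\alpha^j,\qquad \pi_i^j=\pi_i(1+\varphi_i).$$
Then
$$|\varphi_i|\le2\sqrt3\,a_j/\beta'\le14\theta^2/\beta=\zeta\le1.$$
By the second condition in (5.4), $\pi^j$ is a probability vector. By the third,
$$\|\pi^j\|^2=\|\pi\|^2+\sum_i\pi_i^2\varphi_i^2\le(1+\zeta^2)\|\pi\|^2,$$
so (5.3) is preserved.

The definition of $\varphi$ gives $D_j^T\pi^j=(a_j/\beta')\alpha^j$. The last condition in (5.4) ensures that later updates do not change this product. Thus
$$\beta'D_j^T\pi^J=a_j\alpha^j,\qquad j=1,\dots,J. \tag{5.5}$$

*(iii) The order of the choices.* Choose $V_1$ and $D_1$ at the start. On receiving $x^k$, for $k=1,\dots,J$, choose the unit vector $\alpha^k\in\Re^3$ orthogonal to $V_k^Tx^k$ and, if $k\ge2$, also to $D_k^T\lambda^{k-1}$. Then form $\pi^k$.

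If $k<J$, choose $V_{k+1}$ with columns orthogonal to those of $V_1,\dots,V_k$ and to $x^1,\dots,x^k$. This is possible because $n\ge4J$. Choose $D_{k+1}$ as in (ii), which requires only $\lambda^1,\dots,\lambda^{k-1}$. Answer the $k$-th evaluation using (5.1) with only the terms $P_1,\dots,P_k$ and $Q_1,\dots,Q_{k+1}$. All of these are now defined.

We check that the omitted terms do not affect this answer. By construction,
$$\xi_j(x^k)=0\ \ (j\ge k),\qquad V_j^Tx^k=0\ \ (j\ge k+1). \tag{5.6}$$
Hence $P_j$ for $j\ge k+1$ and $Q_j$ for $j\ge k+2$ vanish at $x^k$, together with their first derivatives. For $j\ge k+2$, both $(\lambda^k)^TP_j$ and $(\lambda^k)^TQ_j$ vanish identically by (5.4). The function $(\lambda^k)^TP_{k+1}$ vanishes identically by the choice of $\alpha^{k+1}$. All answers are therefore correct for the final problem (5.1).

*(iv) The solution.* Let $\hat x=\sum_{j=1}^J\theta^jV_j\alpha^j$. Then $\|\hat x\|\le1$, and $\xi_j(\hat x)=\theta^j$ for $-1\le j\le J$. It follows that $P_j(\hat x)=Q_j(\hat x)$, and so $g_i(\hat x,0)=v^*$ for all $i$.

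Take $\lambda^*=(\lambda_0^*,(1-\lambda_0^*)\pi^J)$. By (5.5) and the choice of $\chi$, the Lagrangian equals, up to a constant,
$$\tfrac12(\|x\|^2+z^2)+\sum_{j=1}^Ja_j\big(\xi_{j-1}^2-\xi_{j-2}\,\xi_j\big).$$
Its derivative at $(\hat x,0)$ in the direction $V_j\alpha^j$ is
$$\theta^j+2a_{j+1}\theta^j-a_j\theta^{j-2}-a_{j+2}\theta^{j+2},$$
which is zero by (5.2). The derivatives in directions orthogonal to all $V_j\alpha^j$ also vanish. Thus $\lambda^*$ is a multiplier of $(\hat x,0)$, and this point is the solution by Lemma 2.1.

In the KKT case, $(\hat x,1)$ is strictly feasible. In the singular case, the $z$-derivative of $L(\cdot,\lambda)$ at the solution equals $\lambda_0$, so every multiplier has $\lambda_0=0$. In the infeasible case, the least violation is positive.

Finally, (5.6) gives
$$\|x^J-\hat x\|\ge|\xi_J(x^J)-\xi_J(\hat x)|=\theta^J.\qquad\square$$

Let $N(\epsilon,m)$ be the least number of evaluations with which a deterministic method can return a point within distance $\epsilon$ of the solution, for every problem in $\mathcal P(m,\kappa)$.

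**Theorem 5.2** *Fix $\kappa>1$, and put $\ell=\ln(1/\epsilon)$ and $u=\ell/\ln m$. For all sufficiently large $\ell$ and all $m\ge\ell$,*
$$N(\epsilon,m)=\Theta\Big(\frac{\ell}{\ln(2+u)}\Big), \tag{5.7}$$
*with constants depending only on $\kappa$. If $u\to\infty$ with $m\ge\ell$, then*
$$N(\epsilon,m)=(4+o(1))\,\frac{\ell}{\ln u}. \tag{5.8}$$
*Both statements remain true if the class is restricted to any one of the three outcomes. Algorithm 3.1 attains both bounds.*

*Proof.* Run Algorithm 3.1 from $x^0=0$ with $\gamma=M=1$ and $\Gamma=\kappa$. Then $r_0\le4\kappa$, and both $A$ and $k_1$ are of order $\ln m$. We first let $u\to\infty$ and fix $\delta\in(0,1)$.

For the upper bound, take $K=\lceil(4+\delta)\ell/\ln u\rceil$. Then $T=K/A$ is of order $u/\ln u$. Hence $\ln T\sim\ln u$ and $k_1/K\to0$. By Theorem 4.2, the error is at most
$$r_0\exp\{-(1+\delta/4-o(1))\ell\}\le\epsilon,$$
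and $(1+o(1))K$ evaluations are used.

For the lower bound, take $J=\lfloor(4-\delta)\ell/\ln u\rfloor$. Then $J=o(\ell)$, so eventually $m\ge32J$. We distinguish two cases.

- If $16J\le\sqrt m$, then $\ln(m/(16J))\ge\frac12\ln m$. Hence eventually $\zeta^{-2}\le u$.
- Otherwise $\ln m\le2\ln(16\ell)$, so $\ln u\sim\ln\ell$. Moreover $\zeta^{-2}\le J/\ln2\le\ell$.

In both cases $\ln\theta^{-4}\le(1+o(1))\ln u$, and therefore $\theta^J>\epsilon$. By Theorem 5.1, $J-1$ evaluations do not suffice. This proves (5.8), and also (5.7) for $u$ larger than some constant $u_0$.

Suppose now that $u\le u_0$. By (4.1), $O(\ell)$ evaluations suffice. Conversely, let $J=\lfloor c\ell\rfloor$ with a fixed $c\in(0,1)$. Since $m\ge e^{\ell/u_0}$, for large $\ell$ we have $m\ge32J$ and $\ln(m/(16J))\ge J/(2u_0)$. Thus $\theta$ is bounded below by a positive constant depending only on $\kappa$ and $u_0$. For small $c$ we obtain $\theta^J>\epsilon$, which completes the proof of (5.7). □

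Theorems 4.2 and 5.1 give (1.2) in the same way. The hard problem depends on $J$, so there is no conflict with asymptotic quadratic convergence on a fixed problem.

Theorem 5.1 does limit when a quadratic phase can begin. With $J=\lfloor m/32\rfloor$ we have $\theta^J\ge\exp(-O(m\ln m))$. Hence an error bound $2^{-2^{k-k_0}}$, valid on $\mathcal P(m,\kappa)$ after every number $k\ge k_0$ of evaluations, requires
$$k_0\ge m/32-O(\ln m).$$

Some lower bound on $m$ is necessary in Theorem 5.2, because $m+1$ evaluations at one point reveal all the individual Hessians. Let $q_i$ then be the individual Taylor models, and replace the first constraint in (2.10) by
$$q_i(y)-b_i(s,t)\le Mr^3/6,\qquad i=0,\dots,m.$$
The point $(x^*,v(x^*),f(x^*))$ remains feasible, and (2.3) gives $\|y-x^*\|^2\le2Mr^3/(3\gamma)$. This is the order $3/2$ known from [1], and it yields $N(\epsilon,m)=O(m\ln\ell)$. In particular, for $m\ge\ell$, methods that receive all Hessians at once need only $O(\ln\ell)$ steps, exponentially fewer than (5.7).

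## 6. Local convergence for nonconvex problems

We now show that Assumption 2.2 follows from a second-order condition at one point of one problem. The resulting constants are common to all nearby problems.

**Assumption 6.1** *The functions $\hat c=(\hat c_0,\dots,\hat c_m)$, with Lagrangian $\hat L$, are twice continuously differentiable on a compact ball $\mathcal U$ centered at $\hat x$. The set $\Lambda$ of multipliers of $\hat x$, taken with $X=\Re^n$, is nonempty. For every $\lambda\in\Lambda$,*
$$d^T\nabla^2_{xx}\hat L(\hat x,\lambda)d>0\quad\text{whenever }d\ne0\text{ and }\lambda_i\nabla\hat c_i(\hat x)^Td=0\ \ (i=0,\dots,m). \tag{6.1}$$

Under the Mangasarian-Fromovitz condition, this is the strong second-order condition for all multipliers that appears in Kojima's stability theory [18]. Here no constraint qualification or strict complementarity is assumed, and $\hat x$ may be singular or infeasible.

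We use the classical exponential rescaling $\psi(a)=(e^{\nu a}-1)/\nu$; see [7]. This map is increasing and fixes zero, so replacing each $c_i$ by $\psi(c_i)$ does not change the solutions. One evaluation of the original functions supplies one evaluation of the rescaled functions.

**Theorem 6.2** *Suppose that Assumption 6.1 holds, and let $M_0\ge0$. There are a closed ball $X$ centered at $\hat x$ and positive constants $\nu,\delta,\gamma,\Gamma,M$ with the following property. Let $c$ have $M_0$-Lipschitz Hessians and satisfy $\|c-\hat c\|_{C^2(\mathcal U)}\le\delta$. Then the rescaled problem on $X$ satisfies Assumption 2.2 with these constants, and its solution is interior to $X$.*

*Consequently, Theorem 4.2 holds for all these problems and all $x^0\in X$, with a common $A$ and with uniformly bounded $r_0$ and $k_1$.*

*Proof.* The multipliers of $\hat x$ after rescaling are the normalizations of $(\lambda_ie^{-\nu\hat c_i(\hat x)})_i$ with $\lambda\in\Lambda$. The corresponding Lagrangian Hessians are positive multiples of
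$$\nabla^2_{xx}\hat L(\hat x,\lambda)+\nu\sum_i\lambda_i\nabla\hat c_i(\hat x)\nabla\hat c_i(\hat x)^T. \tag{6.2}$$
For some $\nu$, these matrices are positive definite for all $\lambda\in\Lambda$. Otherwise, letting $\nu\to\infty$ and taking limits of multipliers and unit vectors would contradict (6.1), since $\Lambda$ is compact.

Fix such a $\nu$. Rescaling is continuous in $C^2(\mathcal U)$, and the rescaled Hessians have a common Lipschitz constant $M$ when $\delta\le1$. We may therefore rename the rescaled functions $c$ and $\hat c$, and assume that
$$\nabla^2_{xx}\hat L(\hat x,\lambda)\succeq2\gamma I\qquad\forall\lambda\in\Lambda$$
for some $\gamma>0$. Choose $\Gamma>\max_i\|\nabla^2\hat c_i(\hat x)\|$.

Let $p_c(x)$ be the solution of the model (2.4) on all of $\Re^n$. For each of its multipliers,
$$p_c(x)=x-\nabla_xL(x,\lambda)/\Gamma,$$
so $p_c(x)$ is locally bounded. Conditions (2.1) are preserved under limits, and by Lemma 2.1 they determine the model solution uniquely. Hence $p_c(x)$ is continuous in $(x,c(x),\nabla c(x))$, and its multiplier set is upper semicontinuous. At $(\hat x,\hat c)$, the model solution is $\hat x$ and its multiplier set is $\Lambda$.

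It follows that there are a closed ball $X_1\subseteq\mathcal U$ centered at $\hat x$ and a number $\delta>0$ with two properties, valid for all $c$ within $\delta$ of $\hat c$. First, $\|\nabla^2c_i\|\le\Gamma$ on $X_1$. Second, for every $x\in X_1$ and every multiplier $\lambda$ of $p_c(x)$, the function $L(\cdot,\lambda)$ is $\gamma$-strongly convex on $X_1$. By Lemma 2.1, $\hat x$ solves the reference problem on $X_1$.

Choose a concentric closed ball $X\subseteq X_1$ with $p_{\hat c}(X)\subseteq X_1$. Lemma 2.3, applied on $X_1$, gives
$$\|p_{\hat c}(x)-\hat x\|\le\omega\|x-\hat x\|\qquad\forall x\in X.$$
By uniform continuity, after reducing $\delta$ we have $p_c(X)\subseteq\operatorname{int}X$ for all $c$ under consideration. Thus $p_c(x)$ is also the model solution on $X$, and Assumption 2.2(3) holds.

A solution $x^*$ exists because $X$ is compact. It equals $p_c(x^*)$ and is therefore interior. Finally, $r_0\le4\kappa\operatorname{diam}X$, which also bounds $k_1$. □

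Nonlinear equalities $h_j(x)=0$ with linearly independent gradients can be included by the device of Mayne and Polak [20]. Suppose that $\hat x$ is a feasible Fritz-John point of the reference problem. Suppose also that each nonzero Fritz-John multiplier satisfies (6.1), with the additional restrictions $\nabla h_j(\hat x)^Td=0$. Put $\bar h=\sum_jh_j$ and consider
$$\min\ f-\rho\bar h\quad\text{s.t.}\quad g_i-\rho\bar h\le0,\qquad h_j\le0. \tag{6.3}$$

An equality multiplier $\mu_j$ corresponds to the multiplier $\mu_j+\rho\sum_{i\ge0}\lambda_i$ in (6.3). Linear independence gives $|\mu_j|\le C\sum_{i\ge0}\lambda_i$ for some constant $C$. For $\rho>C$, all multipliers of the constraints $h_j\le0$ are therefore positive, and (6.3) satisfies Assumption 6.1.

Positivity persists for nearby problems, so the solution of (6.3) has $h_j(x^*)=v(x^*)$ for every $j$. If $v(x^*)=0$, then $x^*$ solves the original problem on $X$. If $v(x^*)>0$, then the original problem has no feasible point in $X$.

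## 7. Conclusion

The three outcomes in the global theory of Liu and Yuan [19] admit one superlinear error bound, with violation measured here in the maximum norm. The bound holds globally for strongly convex functions and locally under Assumption 6.1. For strongly convex problems with $m\ge\ln(1/\epsilon)$, Theorem 5.2 gives the optimal deterministic evaluation complexity, including its leading constant when $\ln(1/\epsilon)/\ln m\to\infty$.

These are results on evaluation complexity. Algorithm 3.1 uses the constants $\gamma,\Gamma,M$ and exact solutions of its subproblems, which may be nonconvex in the setting of Section 6. Its constants are large, and we make no claim about practical performance. The lower bound does not cover randomized methods. The optimal dependence on $\kappa$, the exact complexity for small $m$, and the case of nonlinear equalities with dependent gradients are not settled here.
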